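\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ret}{\mathrm{Ret}}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\adj}{\operatorname{adj}}

\title{On Surjectivity of Linear Attention:\\ Is one real root per token enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Why can a linear attention layer produce almost any sequence that one asks for? Jiang and Haghtalab derive this property of the Retention layer from Brouwer degree, Borsuk's theorem on odd maps, and a dimension count for proper maps. We give a complete proof in about a page, using linear algebra and the fact that a real polynomial of odd degree has a real root. The proof covers every dimension and sequence length, and assumes no symmetry or definiteness of the weights. It also confines the unreachable outputs to the zeros of at most $d$ explicit determinants, where $d$ is the embedding dimension, and it handles an open set of weights on which the token maps are not proper.
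\end{abstract}

\section{Introduction}

A network that is surjective can be driven to any output, however it was trained. With this safety concern in mind, \citet{jh} asked which standard layers are surjective, and obtained two principal positive answers. The first, for Pre-LayerNorm blocks, is a single application of Brouwer's fixed point theorem. The second (their Theorem~3.4) says that linear attention, in the form of Retention, is \emph{almost always surjective}: for almost all weights, almost every output sequence has a pre-image. This is the main technical theorem of their paper and the one for which they introduce degree theory. It is the theorem we reprove.

Retention has no residual connection and no normalization. It is a cubic map, built from a bilinear form that is typically indefinite and not symmetric. Large inputs can therefore have small outputs, and a degree argument has to control these cancellations at infinity. We ask whether \emph{a pre-image can be constructed directly, with no estimate at infinity at all.}

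\paragraph{Technical Results and Toolkit.}
Our proof of Theorem~\ref{thm:ret} rests on two observations. First, the equation for one token is linear once we know a single number, the score that the token gives to itself. That number is a root of a polynomial of odd degree, and the only possible obstruction is an eigenvector whose self-score is zero. Second, we may look for the $j$-th input inside the span of the first $j$ targets. Within this span, a sum of squares rules out the obstruction. The spans are known before any input is chosen, so genericity is needed only once, at the start. Table~\ref{table:compare} compares the two arguments.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Step & \citet{jh} & This paper\\
\midrule
Solving for one token & Brouwer degree, homotopy invariance, & Cramer's rule,\\
 & Borsuk's theorem on odd maps & one real root\\
Behavior at infinity & Properness & Not needed\\
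Excluding bad eigenvectors & Dimension count on rank strata & A sum of squares\\
Exceptional set & Implicit after the first token & Explicit determinants\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two arguments for Theorem~\ref{thm:ret}.}
\label{table:compare}
\end{table}

\paragraph{Broader Implications.}
Section~\ref{sec:implications} reads off three consequences of the proof: a procedure for finding inputs, an exact criterion for reaching every output, and an extension to decaying memory. Section~\ref{sec:broad} describes a gap in the properness argument that our proof avoids. It also explains why we offer no simplification of the Pre-LayerNorm theorem, which is equivalent to Brouwer's theorem.

\subsection{Related works.}

\paragraph{Surjectivity and Linear Attention.}
The closest work is \citet{jh}, and we know of no other proof of their theorem. The induction over tokens and the token map $x\mapsto Mx+(x^\top Nx)x$ are theirs. The eigenvector condition in our Lemma~\ref{lem:token} appears in their appendix as a sufficient condition for properness, so the statement of that lemma is implicit in their work. They pass from properness to surjectivity through Borsuk's theorem \citep[Proposition~2B.6]{hatcher}. We contribute an elementary proof of the lemma, and the restriction to target spans that makes its hypothesis hold. None of their results is used in our proof. In other directions, \citet{myrisiotis} studies the complexity of deciding surjectivity for ReLU networks, while \citet{henry} and \citet{gai} use the polynomial structure of linear attention to study identifiability and expressivity.

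\paragraph{Secular Equations.}
Freezing a scalar, solving the resulting linear system and substituting back is a classical technique. It produces the \emph{secular equation} of quadratic optimization on a sphere \citep{forsythe,gander} and of cubic regularization \citep{nesterov,gao}. In those problems the matrix is symmetric and the quadratic form is definite. We borrow the substitution and find a root by parity of the degree instead. Evaluating a quadratic form on a polynomial vector without common factors, and then counting degrees, is also familiar from the theorem of \citet{springer} on extensions of odd degree.

\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $d,n\geq1$ are arbitrary integers. An input is a sequence $a=(a_1,\dots,a_n)$ of vectors in $\R^d$, and an output is a sequence $b$ of the same shape. We write $I$ for the identity and $e_1,\dots,e_d$ for the standard basis. Eigenvectors are real and nonzero. ``Almost every'' refers to Lebesgue measure.

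\subsection{Neural Networks}

We use the Retention layer of \citet{sun} in the form studied by \citet{jh}, together with their notion of generic surjectivity.

\begin{definition}\label{def:ret}
The \emph{Retention layer} with weights $K,Q,V\in\R^{d\times d}$ is the map $\Ret:(\R^d)^n\to(\R^d)^n$ given by
\[
\Ret(a)_j=\sum_{i=1}^{j}B(a_i,a_j)\,Va_i,\qquad\text{where } B(x,z)=x^\top K^\top Qz.
\]
\end{definition}

\begin{definition}
A parameterized family of maps between Euclidean spaces is \emph{almost always surjective} if, for almost every parameter, almost every point of the output space has a pre-image.
\end{definition}

\subsection{Elementary Algebra}

We need two standard facts about real polynomials. A polynomial of odd degree in one variable has a real root. A nonzero polynomial in any number of variables is nonzero almost everywhere.

\begin{definition}
A subspace $W\subseteq\R^d$ is \emph{nondegenerate} if the only $v\in W$ with $B(w,v)=0$ for all $w\in W$ is $v=0$.
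\end{definition}

For vectors $y_1,\dots,y_j\in\R^d$, consider the Gram determinant
\[
\Delta_j=\det\big(B(y_i,y_k)\big)_{1\leq i,k\leq j}.
\]
If $\Delta_j\neq0$, then $y_1,\dots,y_j$ are independent and their span is nondegenerate. Indeed, if $v=\sum_k c_ky_k$ satisfies $B(y_i,v)=0$ for every $i\leq j$, then $(c_k)$ lies in the kernel of the Gram matrix, so all $c_k$ vanish.

\section{Surjectivity of Linear Attention}\label{sec:theory}

We first reduce the theorem to a lemma about one token, and then prove the lemma.

\begin{theorem}\label{thm:ret}
$\Ret$ is almost always surjective. More precisely, suppose that $V$ is invertible and that the targets $y_j=V^{-1}b_j$ satisfy
\begin{equation}\label{eq:generic}
\Delta_j\neq0\qquad\text{for } 1\leq j\leq\min(n,d).
\end{equation}
Then $b$ has a pre-image under $\Ret$.
\end{theorem}

\begin{proof}
Each $\Delta_j$ in \eqref{eq:generic} is a polynomial in $(K,Q,y)$, and it equals $1$ when $K=Q=I$ and $y_i=e_i$ for $i\leq j$. By Fubini's theorem, for almost every $(K,Q)$, condition \eqref{eq:generic} holds for almost every $y$. Almost every $V$ is invertible, and then the substitution $b_j=Vy_j$ preserves null sets. So it suffices to prove the second assertion.

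Let $W_j=\spn(y_1,\dots,y_j)$ and $W_0=\{0\}$. By \eqref{eq:generic}, every $W_j$ is nondegenerate; for $j>d$ this is because $W_j=W_d=\R^d$. We must solve
\begin{equation}\label{eq:token}
y_j=\sum_{i<j}B(a_i,a_j)\,a_i+B(a_j,a_j)\,a_j,\qquad j=1,\dots,n.
\end{equation}
We solve these equations in order, with $a_j\in W_j$, by means of the following lemma.

\begin{lemma}\label{lem:token}
Let $W\subseteq\R^d$ be a subspace and let $M:W\to W$ be linear. If $B(v,v)\neq0$ for every eigenvector $v\in W$ of $M$, then $x\mapsto Mx+B(x,x)\,x$ maps $W$ onto $W$.
\end{lemma}

Let $j\geq1$, and suppose that $a_1,\dots,a_{j-1}\in W_{j-1}$ solve the first $j-1$ equations. Those equations express $y_1,\dots,y_{j-1}$ as linear combinations of $a_1,\dots,a_{j-1}$, so the latter span $W_{j-1}$. Define
\[
M:W_j\to W_j,\qquad Mx=\sum_{i<j}B(a_i,x)\,a_i.
\]
To check the hypothesis of the lemma, let $v\in W_j$ satisfy $Mv=\mu v$ and $B(v,v)=0$. Then
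\begin{equation}\label{eq:squares}
\sum_{i<j}B(a_i,v)^2=B(Mv,v)=\mu B(v,v)=0.
\end{equation}
Hence $B(a_i,v)=0$ for all $i<j$. Together with $B(v,v)=0$, this gives $B(w,v)=0$ for every $w$ in the subspace $U=W_{j-1}+\R v$. This subspace lies between $W_{j-1}$ and $W_j$, whose dimensions differ by at most one, so it equals one of them and is nondegenerate. Since $v\in U$, we get $v=0$.

Lemma~\ref{lem:token} therefore provides $a_j\in W_j$ with $Ma_j+B(a_j,a_j)\,a_j=y_j$. This is the $j$-th equation of \eqref{eq:token}, and the induction is complete.
\end{proof}

It remains to prove the lemma. If we knew the number $t=B(x,x)$, we could take $x=(M+tI)^{-1}y$ as a pre-image of $y$. We write this expression in lowest terms and solve for $t$.

\begin{proof}[Proof of Lemma~\ref{lem:token}]
Since $0$ maps to $0$, fix a nonzero $y\in W$. There are a monic real polynomial $p(t)$ and a polynomial $u(t)$ with coefficients in $W$ such that
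\begin{equation}\label{eq:cramer}
(M+tI)\,u(t)=p(t)\,y.
\end{equation}
Indeed, by Cramer's rule in a basis of $W$, we can take $p(t)=\det(M+tI)$ and $u(t)=\adj(M+tI)\,y$. After cancelling common factors $t-c$, we may assume that $p$ and $u$ have no common real zero. The left side of \eqref{eq:cramer} has degree $\deg u+1$, so $\deg u<\deg p$. Consequently
\begin{equation}\label{eq:odd}
t\,p(t)^2-B\big(u(t),u(t)\big)
\end{equation}
has odd degree $2\deg p+1$, and it has a real root $s$.

If $p(s)=0$, then $u(s)\neq0$. By \eqref{eq:cramer}, $u(s)$ is then an eigenvector of $M$, and by \eqref{eq:odd} it satisfies $B(u(s),u(s))=0$, contrary to the hypothesis. So $p(s)\neq0$, and we set $x=u(s)/p(s)\in W$. Now \eqref{eq:odd} gives $B(x,x)=s$, and \eqref{eq:cramer} gives $Mx+sx=y$.
\end{proof}

This finishes the proof of Theorem~\ref{thm:ret}. Nothing in the remaining sections is needed for it.

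\section{Implications of the Proof for Retention Networks}\label{sec:implications}

\subsection{Finding Inputs}

The proof finds $a_j$ from one real root of the polynomial \eqref{eq:odd}, whose degree is at most $2\min(j,d)+1$. Every real root works, and no choice has to be revisited at a later position. For $j=1$ the polynomial is $t^3-B(y_1,y_1)$, which recovers the cube-root formula of \citet{jh} for the first token. Moreover, condition \eqref{eq:generic} involves only the first $d$ outputs. Once they satisfy it, \emph{every} continuation of any length is attained. These statements concern exact arithmetic, and we make no claim about numerical stability.

\subsection{Reaching Every Output}

The same argument determines when there are no exceptional outputs.

\begin{corollary}
$\Ret$ is surjective if and only if $V$ is invertible and $K^\top Q+Q^\top K$ is positive or negative definite.
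\end{corollary}

\begin{proof}
Definiteness is equivalent to $B(v,v)\neq0$ for all $v\neq0$. In that case every subspace is nondegenerate. The induction in Theorem~\ref{thm:ret} used \eqref{eq:generic} only to know that the $W_j$ are nondegenerate, so for invertible $V$ it now applies to every $b$.

Conversely, suppose that $\Ret$ is surjective. All output tokens lie in the range of $V$, so $V$ is invertible. Given $v\neq0$, choose an input whose first output is $Vv$. Then $v=B(a_1,a_1)\,a_1$, so $B(a_1,a_1)\neq0$ and $B(v,v)=B(a_1,a_1)^3\neq0$.
\end{proof}

\subsection{Decaying Memory}

The architecture of \citet{sun} discounts earlier tokens geometrically, a feature that Definition~\ref{def:ret} omits.

\begin{corollary}
For every $\rho>0$, Theorem~\ref{thm:ret} also holds for the layer $b_j=\sum_{i\leq j}\rho^{j-i}B(a_i,a_j)\,Va_i$.
\end{corollary}

\begin{proof}
Take $Mx=\sum_{i<j}\rho^{j-i}B(a_i,x)\,a_i$. The left side of \eqref{eq:squares} becomes $\sum_{i<j}\rho^{j-i}B(a_i,v)^2$, which again vanishes only if every $B(a_i,v)$ does. The rest of the proof is unchanged.
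\end{proof}

\section{Broader Discussion on the Role of Topology}\label{sec:broad}

\paragraph{On Properness.}
A map $f$ is proper if $\|f(x)\|\to\infty$ whenever $\|x\|\to\infty$. \citet[Lemma~4]{jh} prove that $x\mapsto Mx+(x^\top Nx)x$ is proper on $\R^d$ for almost every $N$ and almost every $M$ of rank $d$ or $d-1$. However, the matrix $M$ that arises at position $j$ has rank at most $j-1$, and it depends on the weights and on the inputs already chosen.

This difference matters. Suppose that $K^\top Q+Q^\top K$ has at least two positive and two negative eigenvalues, a nonempty open condition when $d\geq4$. Then $B(x,x)$ vanishes on a two-dimensional subspace. Whatever $a_1$ is, that subspace contains a line on which $B(a_1,x)=0$ as well. The second token map $x\mapsto B(a_1,x)\,a_1+B(x,x)\,x$ vanishes on this line, so it is not proper. For such weights the properness argument needs a further step. Working inside $W_j$ avoids the problem, since \eqref{eq:squares} and nondegeneracy show that $W_j$ contains no such line.

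\paragraph{On Pre-LayerNorm.}
One may ask whether topology can also be removed from the other positive result of \citet{jh}. Let
\[
\LN(x)=\gamma\odot\frac{x-\overline{x}}{\|x-\overline{x}\|/\sqrt d+\varepsilon}+\beta,
\]
where $\overline x$ is the mean of the entries of $x$, $\gamma,\beta\in\R^d$, $\odot$ is the entrywise product, and $\varepsilon>0$ makes $\LN$ continuous. Their Theorem~3.1 states that $x\mapsto x+f(\LN(x))$ is surjective for every continuous $f:\R^d\to\R^d$. They observe that $x\mapsto y-f(\LN(x))$ is bounded, hence maps a large closed ball into itself, and so has a fixed point by Brouwer's theorem. We do not improve on this argument. Its one topological ingredient can be recovered from its conclusion, so any proof of it is also a proof of Brouwer's theorem.

\begin{proposition}\label{prop:brouwer}
The Pre-LayerNorm theorem in dimension $d\geq2$ implies that every continuous map from a closed $(d-1)$-dimensional ball to itself has a fixed point.
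\end{proposition}

The proof is in the Appendix. Equivalences of this kind are classical; see \citet{koshiba} for bounded perturbations of affine maps.

\appendix

\section{Omitted Proof in Section~\ref*{sec:broad}}

\begin{proof}[Proof of Proposition~\ref{prop:brouwer}]
Let $D$ be the closed unit ball of the hyperplane $\{x\in\R^d:\overline x=0\}$, and let $\phi:D\to D$ be continuous. Take $\gamma=(1,\dots,1)$ and $\beta=0$. On $D$ we have $\LN(x)=x/(\|x\|/\sqrt d+\varepsilon)$. The function $r\mapsto r/(r/\sqrt d+\varepsilon)$ is strictly increasing for $r\geq0$, so $\LN|_D$ is a homeomorphism onto a closed ball $D'$ of the same hyperplane. Let $\pi:\R^d\to D'$ be the nearest-point projection, and define the continuous map
\[
f=-\phi\circ(\LN|_D)^{-1}\circ\pi.
\]
The Pre-LayerNorm theorem gives $x\in\R^d$ with $x+f(\LN(x))=0$. Since $-f$ takes values in $D$, we have $x\in D$. Hence $\pi(\LN(x))=\LN(x)$, and $x=-f(\LN(x))=\phi(x)$.
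\end{proof}

\end{document}
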